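# Unsupervised Reward Inference in Randomized Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward inference usually rests either on an assumed model of the demonstrator or, as in Supervised Reward Inference (SRI), on behavior paired with known rewards. We show that randomness in the environment can replace both. Suppose that scenes are drawn from a known distribution, that an unknown rule from a finite class $\mathcal W$ turns each scene into a reward function, and that the scene affects behavior only through that reward function. Behavior is otherwise arbitrary. We convert any supervised learner into an unsupervised one. Up to an additive confidence term, each nat of log loss that the learner would have saved on the hidden labels becomes $\kappa$ nats of evidence against a wrong rule, where $\kappa$ is a hypercontractivity constant of the two rules. The learner may be misspecified, and the demonstrator may change over time. On finite scene spaces, this worst-case rate is optimal in the high-confidence limit, including its constant. It vanishes exactly when the two rules reveal a common statistic of the scene, as a reward and its negation do. Finally, for fixed behavior that responds to the scene and rules with pairwise maximal correlation at most $\rho<1$, an extra $O(\log|\mathcal W|/(1-\rho))$ demonstrations per task give asymptotically Bayes-optimal policies with no labels. These results are statistical; the algorithms are not computationally efficient.

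## 1 Introduction

An agent that learns goals from behavior needs some way to interpret what it sees. Inverse reinforcement learning (IRL) supplies one by assuming that the demonstrator is nearly optimal, and can fail when that assumption is wrong (Skalse & Abate, 2023). Dropping the assumption leaves the reward undetermined (Armstrong & Mindermann, 2018).

Schwarzer et al. (2025) replace the assumption with data. Their method, SRI, regresses known rewards on behavior. Under regularity, realizability and coverage conditions, it is asymptotically Bayes-optimal for any fixed kind of behavior, including gestures. It has two costs: 1) someone must supply rewards for the training tasks, although the difficulty of specifying rewards is what motivates the field; and 2) people must behave on those tasks as they do at deployment. The authors leave open how to proceed without known rewards.

In this paper, we ask when the labels are needed at all. Our starting point is that one preference is usually expressed in many situations. We make three assumptions:

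- The *scene*, such as the placement of objects, is drawn from a known distribution.
- A *rule* from a known finite class converts the scene into a reward function.
- The scene influences behavior only through that reward function.

The true rule then has a property that can be tested without labels. Once its reward function is given, the rest of the scene says nothing more about behavior.

Testing this property seems to require an accurate model of the demonstrator. We show that it does not. Under the three assumptions, **any predictive success that a supervised learner would have had on the hidden labels can be converted into evidence against wrong rules, without seeing those labels**. The conversion rate is a measure of separation between rules, and does not depend on the demonstrator. For two standard families of environments, we bound it below independently of the number of states. On finite scene spaces, no valid procedure has a better worst-case rate at high confidence.

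We then turn to multi-task datasets with a fixed behavior model. If distinct rules are uniformly separated and induce the same distribution of reward functions, **a constant factor more demonstrations per task than supervised task identification needs suffices to recover most of the labels**, given enough tasks. If distinct rules have maximal correlation below one and behavior responds to the scene at all, **Bayes-optimality is attainable without labels** as the number of tasks grows, with the number of demonstrations per task held fixed.

## 2 Related Work

Table 1 compares our method, Unsupervised Reward Inference (URI), with the closest alternatives.

**Learning behavior from known rewards.** Shah et al. (2019) learn a planner from known rewards and then invert it; their label-free variant assumes near-optimality. SRI learns the inverse directly. We use such a learner as a subroutine, giving it only hypothesized labels.

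**Inference across environments.** Varying the environment is known to reduce reward ambiguity (Amin et al., 2017; Cao et al., 2021; Villin et al., 2026), and fast statistical rates for IRL are now available (Schlaginhaufen & Kamgarpour, 2026). These results concern optimal or regularized-optimal demonstrators. Kim et al. (2026) use given bounds on suboptimality, and Abdel Sadek et al. (2026) study demonstrators who are still learning to optimize. Ours need not try to earn reward.

**Regression with an unknown link.** A linear index can be recovered through an unknown link when covariates are Gaussian, elliptical or smoothly distributed (Brillinger, 1982; Stoker, 1986; Li, 1991; Damian et al., 2024). Identifiability of linear rewards under Gaussian features is an instance of this classical fact. Lee et al. (2013) develop a nonlinear theory in terms of sufficient $\sigma$-fields. We add a finite-sample guarantee for any finite class and any known covariate distribution, with a time-varying link and a misspecified learner, and we determine its best constant.

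**Conditional independence testing.** Knowing the scene distribution is the model-X assumption of Candès et al. (2018). Our test statistics have the ratio form of Grünwald, Henzi & Lardy (2024). Their Proposition 4 bounds the growth of evidence below by the conditional mutual information *minus* the model's Kullback–Leibler error, which gives no guarantee for a weak model. Our new ingredient is a choice of numerator that makes the guarantee *multiplicative* for our problem. It uses hypercontractivity, whose link to strong data processing is due to Ahlswede & Gács (1976) and Anantharam et al. (2013). Our Bayes-optimality proof borrows the use of tensor powers from work on mixtures with grouped samples (Vandermeulen & Scott, 2019).

*Table 1: Capabilities of three approaches.*

| Capability | IRL | SRI | URI |
|---|---|---|---|
| Needs no reward labels | ✓ | ✗ | ✓ |
| Arbitrary map from rewards to behavior | ✗ | ✓ | ✓ |
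| That map may change arbitrarily over time | ✗ | ✗ | ✓ |
| Needs no randomized scenes | ✓ | ✓ | ✗ |
| Practical implementation | ✓ | ✓ | ✗ |

## 3 Background

Fix a reward-free Markov decision process (MDP) with state space $\mathcal S$, and let $\mathcal R$ be a space of reward functions. A *behavior* $T\in\mathcal T$ can be a trajectory, a set of trajectories, a gesture or a facial expression. We take $\mathcal T$ to be countable, as it is for recordings of finite precision; no bound depends on its size. A *behavior model* is any kernel $b(t\mid r)$.

SRI fits a predictor $f:\mathcal T\to\mathcal R$ by minimizing $\mathbb E\|f(T)-R\|^2$, where the norm is that of $L^2(\mathcal D_S)$ for a state distribution $\mathcal D_S$. Training requires observations of $R$.

### 3.1 Scenes and Rules

We instead observe a scene $X\sim\mu$, with $\mu$ known. A rule $u$ maps a scene to a reward function $u(X)$. For example, $X$ could be an $|\mathcal S|\times d$ feature matrix, with $u(X)=Xu$. The class $\mathcal W$ of rules is finite, and no rule is almost surely constant.

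In episode $i=1,\dots,m$, a fresh scene $X_i$ is drawn and we observe the *demonstration* $(X_i,T_i)$, where
$$T_i\sim b_i(\cdot\mid R_i),\qquad R_i=w_i(X_i).\tag{1}$$
The unknown *labeling* $w=(w_1,\dots,w_m)$ lies in a known set $\mathcal U\subseteq\mathcal W^m$. For one demonstrator with stable preferences, $\mathcal U$ consists of the constant sequences. For a multi-task dataset, it consists of the sequences that are constant within each task.

The model $b_i$ may depend on $w$, on the entire past, and on dynamics chosen before the scene is drawn. Equation (1) nevertheless has content: two scenes with the same reward function must elicit the same distribution of behavior. It permits myopia, mistaken beliefs about the dynamics and deliberately wrong actions. It excludes a demonstrator who is drawn to a color in the scene regardless of its reward.

## 4 Unsupervised Reward Inference

A natural first attempt is to label the data with each rule in turn and keep the rule that SRI fits best. This can fail. Let the reward $w(X)$ at one state be uniform on $\{0,\frac12,1\}$, and let $T=\mathbf 1\{w(X)=1\}$. Let $v(X)$ be the same indicator, flipped with probability $0.05$ by an independent part of the scene. Regression on $T$ saves squared error $0.125$ for $w$ and $0.18$ for $v$, so the wrong rule wins.

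We instead use the fit obtained under one rule to build a test of every other rule. This takes two definitions. Write $P_ug=\mathbb E[g(X)\mid u(X)]$.

**Definition 1 (Separation).** For $p\ge1$, the *separation* $\kappa_p(u,v)$ is the largest $\kappa\in[0,1]$ such that
$$\|P_ug\|_{p/(1-\kappa)}\le\|g\|_p\quad\text{for every nonnegative function $g$ of $v(X)$.}\tag{2}$$

Separation is $1$ when $u(X)$ and $v(X)$ are independent, and $0$ when one is a function of the other.

**Definition 2 (Forecaster).** Given a labeling $u$ and the episodes before $i$, a *forecaster* returns a function $\phi_i^u:\mathcal R\times\mathcal T\to(0,\infty)$ with
$$\int\phi_i^u(u_i(x),t)\,\mu(dx)\le1\quad\text{for every }t.$$
Its *gain* in episode $i$ is $g_i=\log\phi_i^w(R_i,T_i)$.

The gain is evaluated at the true labeling, so the algorithm does not know it.

**Algorithm 1: URI**

*Input:* demonstrations $(X_i,T_i)_{i\le m}$, a forecaster, $p\ge1$ and $\delta\in(0,1)$. Set $\eta=1/(m+1)$.

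1. For each $u\in\mathcal U$, run the forecaster as though $u$ were true.
2. For each $u,v\in\mathcal U$ and each $i$, set $\phi(x)=\phi_i^u(u_i(x),T_i)$ and $\kappa=\kappa_p(u_i,v_i)$. Starting from $h=0$, take the limit of
$$h\leftarrow\eta+(1-\eta)\,\phi^{\kappa}\Big(P_{u_i}\big[(P_{v_i}h)^{1/p}\big]\Big)^{p}.\tag{3}$$
3. Set $B_i^{u,v}=h(X_i)/P_{v_i}h(X_i)$ and $M^{u,v}=\prod_iB_i^{u,v}$.
4. Return $\mathcal C=\{v\in\mathcal U:\max_uM^{u,v}<|\mathcal U|/\delta\}$.

Update (3) is a form of value iteration on scenes. Its transitions resample the scene, alternately preserving the reward function under each of the two rules.

### 4.1 Forecasters

**Probabilistic learners.** If a learner predicts a distribution for $R_i$ given $T_i$, let $\phi_i^u$ be its density, assumed positive, relative to the law of $u_i(X)$. The gain is the log loss saved relative to ignoring behavior.

**Least-squares SRI.** Suppose rewards and predictions lie in $[0,1]$, and let $\bar r=\mathbb E\,u_i(X)$. For the current SRI predictor $f$, take
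$$\phi_i^u(r,t)=\exp\big(2\|r-\bar r\|^2-2\|r-f(t)\|^2\big).$$
With $\Delta=f(t)-\bar r$, the exponent is $4\langle r-\bar r,\Delta\rangle-2\|\Delta\|^2$. The inner product ranges over an interval of length at most $\|\Delta\|$, so Hoeffding's lemma verifies Definition 2. The gain is twice the squared error that SRI saves.

**Better-than-chance demonstrators.** Let $J(r,t)\in[0,1]$ be the normalized return of a trajectory. Its advantage over replaying it in a fresh scene is $A(r,t)=J(r,t)-\mathbb E J(u_i(X),t)$. By Hoeffding's lemma, $\exp(4\gamma A-2\gamma^2)$ is a forecaster. If the realized average advantage is at least $\gamma>0$, the total gain is at least $2\gamma^2m$.

### 4.2 Examples of Separation

The *maximal correlation* of two random variables is the supremum of the correlations between real functions of them.

**Proposition 1.** *Let $\mathcal S$ be finite.*

**(a)** *Let $u(X)=Xu$ and $v(X)=Xv$ for unit vectors with $c=|\langle u,v\rangle|$. If $X$ has density $e^{-V}$ with $\lambda I\preceq\nabla^2V\preceq\Lambda I$ and $\lambda>0$, then*
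$$\kappa_2(u,v)\ge\frac\lambda\Lambda\cdot\frac{1-c}{1+c}.$$
*For independent standard Gaussian entries, $\kappa_2(u,v)=(1-c^2)/(1+c^2)$.*

**(b)** *Suppose the pairs $(u(X)(s),v(X)(s))$ are finite-valued and independent across states. Suppose each pair has maximal correlation at most $\rho$, and each possible value of $u(X)(s)$ has probability at least $\alpha$. Then*
$$\kappa_2(u,v)\ge\frac{1-\rho^2}{3+\log(1/\alpha)}.$$

**(c)** *On a finite scene space, $\kappa_2(u,v)=0$ if and only if some nonconstant statistic is almost surely a function of $u(X)$ and also of $v(X)$. In that case $\kappa_p(u,v)=0$ for every $p$.*

Part (a) allows features that are correlated across states, and part (b) allows nonlinear rules. The obstruction in (c) affects every method, since a demonstrator who reports the common statistic produces the same data under both rules. In particular, the sign ambiguity of Armstrong & Mindermann (2018) remains, and must be settled by prior knowledge or a label.

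## 5 Theoretical Results

How much of a supervised learner's ability survives when its labels are removed? Can Bayes-optimality survive as well? We answer the first question with the following theorem, which Appendix A states formally and proves.

**Main Theorem, Paraphrased.** *Assumptions:* **1)** scenes are fresh draws from a known distribution; **2)** behavior follows (1), with arbitrary and possibly changing behavior models; **3)** all episodes share one rule $w$ from the finite class $\mathcal W$.

**Claim:** Run URI with $p=2$ and any forecaster, and let $G=\sum_ig_i$. With probability at least $1-2\delta$, the output contains $w$, and every rule $v$ in it satisfies
$$\kappa_2(w,v)\,G\le3\log(|\mathcal W|/\delta)+1.\tag{4}$$

*Proof sketch.*

Step 1: **Validity.** Each ratio used to test $w$ has conditional mean one given $w(X)$, for every behavior. By (1), no demonstrator can make the product of these ratios grow in expectation.

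Step 2: **Conversion.** Hölder's inequality and (2) keep the iteration (3) integrable. Its limit gives a ratio that is at least $\phi^\kappa$ in the sense of a negative moment, conditionally on $w(X)$.

Step 3: **Power.** That conditional bound also holds for every behavior. Hence the evidence against $v$ cannot fall far below $\kappa_2(w,v)G$. ∎

Suppose that distinct rules have separation at least $\kappa_0$. If SRI, trained online on the true labels, would save an average squared error of $\sigma>0$, then $O(\log(|\mathcal W|/\delta)/(\kappa_0\sigma))$ unlabeled episodes recover the rule, and hence every label. A demonstrator with average advantage $\gamma$ is identified after $O(\log(|\mathcal W|/\delta)/(\kappa_0\gamma^2))$ episodes, with no further rationality assumption.

### 5.1 Multi-Task Datasets

Now let each of $K$ tasks have its own rule, demonstrated in $n$ fresh scenes. Call $\mathcal W$ *balanced* if $u(X)$ has the same law for every $u\in\mathcal W$. Unit vectors with standard Gaussian features are an example.

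**Theorem 2 (Recovering the labels).** *Let $\mathcal W$ be balanced, let (1) hold with one fixed $b$, and let $\mathcal W_0\subseteq\mathcal W$ have at least $64$ elements. Suppose a supervised algorithm trains on $D$ demonstrations for known rules of its choice. Suppose that, with probability at least $1-\delta$, it returns a decoder that identifies a uniformly random rule in $\mathcal W_0$ from $N$ demonstrations with error probability at most $1/8$.*

*Take $K\ge\log(1/\delta)$ unlabeled tasks with arbitrary rules $w_1,\dots,w_K\in\mathcal W$ and $n$ demonstrations each, where $N$ divides $n$. With a forecaster built from that algorithm, with probability at least $1-4\delta$, URI retains the true labeling and every retained labeling $v$ satisfies*
$$\frac1K\sum_{k=1}^K\kappa_2(w_k,v_k)\le\frac{\lceil D/n\rceil}{K}+\frac{24N}{n}\cdot\frac{\log|\mathcal W|}{\log|\mathcal W_0|}.$$

Take $\mathcal W_0=\mathcal W$ with minimum separation $\kappa_0$. Then $O(N/(\kappa_0\varepsilon))$ demonstrations per task recover all but an $\varepsilon$ fraction of the labels, once $K\ge2\lceil D/n\rceil/(\kappa_0\varepsilon)$. The cost $D$ of learning the behavior is paid once for the whole dataset.

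Exact Bayes-optimality does not require labeling individual tasks. Let $J_u(\pi)\in[0,1]$ be the return of policy $\pi$ under rule $u$ in a known deployment environment.

**Theorem 3 (Bayes-optimality without labels).** *Let task rules be drawn independently from any unknown prior on $\mathcal W$. Let (1) hold with a fixed model $b_u$ for each rule $u$, under which $T$ is not independent of $X$. Suppose $u(X)$ and $v(X)$ have maximal correlation at most $\rho<1$ whenever $u\ne v$, and set*
$$\ell=\left\lceil\frac{\log(2|\mathcal W|)}{1-\rho}\right\rceil.$$
*From $K$ unlabeled tasks with $N+2\ell$ demonstrations each, one can learn a map from $N$ demonstrations to policies whose expected return converges in probability, as $K\to\infty$, to the Bayes-optimal return.*

The benchmark knows both the prior and the behavior models. The number $\ell$ does not depend on how noisy the behavior is, although the speed of convergence does.

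### 5.2 Optimality

Separation is nondecreasing in $p$; write $\kappa_\infty$ for its limit. Let $I=I(R;T)$ denote the mutual information in one episode.

**Theorem 4 (Lower bounds).**

**(a)** *Fix a finite scene space, distinct rules $w,v$, and $\kappa'>\kappa_\infty(w,v)$. There are a fixed model $b$ and a forecaster with expected gain $I>0$ per episode with the following property. Suppose a procedure retains the true rule with probability at least $1-\delta$ under every behavior model, and discards $v$ with probability at least $1-\delta'$ after $m$ episodes from $(w,b)$. Then*
$$\kappa' mI\ge(1-\delta')\log(1/\delta)-\log2.$$

**(b)** *Let $\mathcal W$ be balanced and let $b$ be any fixed model. Even with $b$ known, identifying a uniformly random rule with probability $1/2$ requires $mI\ge\frac12\log|\mathcal W|-\log2$.*

**(c)** *There are $c>0$ and arbitrarily large classes satisfying the assumptions of Theorem 3 with $\rho=1/2$ for which the following holds. If training and test tasks each have at most $c\log|\mathcal W|$ demonstrations, no label-free method is asymptotically Bayes-optimal for every prior.*

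In the formal Main Theorem, the coefficient of $\log(1/\delta)$ is one for every $p$. Taking $\delta\to0$, then $\delta'\to0$ and $p\to\infty$, part (a) shows that $\kappa_\infty$ is the exact worst-case rate at which supervised gain converts into unsupervised evidence. For balanced classes and fixed confidence, part (b) shows that the gain required by (4) is within a factor $O(1/\kappa_0)$ of the information needed by an observer who already knows the demonstrator.

## 6 Conclusion

When scenes have a known distribution and affect behavior only through rewards, sufficiently separated rules can be inferred without a behavior model or reward labels. It is enough that some supervised learner would have predicted the rewards better than chance.

Labels retain two uses in this setting. They resolve ambiguities of zero separation, such as sign and monotone rescaling. They may also save computation. If $X$ is uniform on $\mathbb F_2^d$, rules are nonzero parities, and the demonstrator reports the reward with noise, then distinct rules have separation $1$, yet recovering the rule is the problem of learning parity with noise. An efficient algorithm for all classes is therefore unlikely. Efficient versions for structured classes, and extensions to unknown scene distributions, remain open.

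## References

- Abdel Sadek, Bedaywi, Gould & Russell (2026). Learning the preferences of a learning agent. arXiv:2605.09217.
- Ahlswede & Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*
- Amin, Jiang & Singh (2017). Repeated inverse reinforcement learning. *NeurIPS*.
- Anantharam, Gohari, Kamath & Nair (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
- Armstrong & Mindermann (2018). Occam's razor is insufficient to infer the preferences of irrational agents. *NeurIPS*.
- Ascolani, Lavenant & Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- Brillinger (1982). A generalized linear model with "Gaussian" regressor variables. *A Festschrift for Erich L. Lehmann*.
- Candès, Fan, Janson & Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*.
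- Cao, Cohen & Szpruch (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.
- Damian, Pillaud-Vivien, Lee & Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Diaconis & Saloff-Coste (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*
- Grünwald, Henzi & Lardy (2024). Anytime-valid tests of conditional independence under model-X. *JASA*; arXiv:2209.12637.
- Kim, Deshmukh, Vlassis & Zhang (2026). Inverse reinforcement learning without an optimal demonstrator. arXiv:2605.30903.
- Lee, Li & Chiaromonte (2013). A general theory for nonlinear sufficient dimension reduction. *Ann. Statist.*
- Li (1991). Sliced inverse regression for dimension reduction. *JASA*.
- Nelson (1973). The free Markoff field. *J. Funct. Anal.*
- Schlaginhaufen & Kamgarpour (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
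- Schwarzer, Schneider, Thomas & Niekum (2025). Supervised reward inference. arXiv:2502.18447.
- Shah, Gundotra, Abbeel & Dragan (2019). On the feasibility of learning, rather than assuming, human biases for reward inference. *ICML*.
- Skalse & Abate (2023). Misspecification in inverse reinforcement learning. *AAAI*.
- Stoker (1986). Consistent estimation of scaled coefficients. *Econometrica*.
- Vandermeulen & Scott (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*
- Villin, Freihaut, Schlaginhaufen, Dimitrakakis, Kamgarpour & Ramponi (2026). Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296.

# Supplementary Materials

## A Proof of the Main Theorem

We first fix assumptions, then analyze the iteration (3), and finally combine the episodes.

### A.1 Preliminaries

The scene and reward spaces are standard Borel. Each $P_u$ is defined through a regular conditional distribution, so the constructions below are jointly measurable in the scene and the history. Let $\mathcal H_{i-1}$ contain everything determined before scene $i$ is drawn, including the forecaster's randomness. Logarithms are natural.

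**Assumption 1 (Random scenes).** $X_i$ has the known law $\mu$ and is independent of $\mathcal H_{i-1}$.

**Assumption 2 (Reward-mediated behavior).** $\mathcal T$ is countable, and $\Pr(T_i=t\mid\mathcal H_{i-1},X_i)=b_i(t\mid w_i(X_i))$ for an $\mathcal H_{i-1}$-measurable kernel $b_i$.

**Assumption 3 (Finite class).** The labeling $w$ is fixed in advance and belongs to the finite set $\mathcal U$.

**Remark A.1.** We use three standard facts about (2).

- The largest $\kappa$ exists. Jensen's inequality gives (2) for $\kappa=0$, and $\|f\|_q=\lim_{q'\uparrow q}\|f\|_{q'}$.
- Separation is nondecreasing in $p$. For $s\ge1$, apply (2) to $g^s$ and use $(P_ug)^s\le P_u(g^s)$.
- Separation tensorizes: for a product of independent pairs, it equals the smallest separation of a factor. For one direction, apply (2) to each factor and interchange norms by Minkowski's integral inequality. For the other, take functions of a single factor.

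**Lemma A.2.** *Let $F(x,t)\ge0$ be determined by $\mathcal H_{i-1}$. If $P_{w_i}F(\cdot,t)\le c$ almost surely for every $t$, then $\mathbb E[F(X_i,T_i)\mid\mathcal H_{i-1}]\le c$.*

*Proof.* Since $b_i(t\mid w_i(x))$ is a function of $w_i(x)$, the conditional expectation equals
$$\sum_t\int b_i(t\mid w_i(x))F(x,t)\,d\mu=\sum_t\int b_i(t\mid w_i(x))\,P_{w_i}F(\cdot,t)(x)\,d\mu\le c.\qquad∎$$

### A.2 Converting Gain into Evidence

**Lemma A.3.** *Let $u,v$ be rules, $\kappa=\kappa_p(u,v)$ and $\eta\in(0,1)$. Let $\phi>0$ be a function of $u(X)$ with $\mathbb E\phi\le1$. Define $h_0=0$ and*
$$h_{j+1}=\eta+(1-\eta)\phi^\kappa\big(P_u[(P_vh_j)^{1/p}]\big)^p.$$
*Then $h_j$ increases to a function $h\ge\eta$ of $u(X)$ with $\mathbb Eh\le1$. Almost surely, $B=h/P_vh$ satisfies*
$$P_vB=1,\qquad P_u\big[(\phi^\kappa/B)^{1/p}\big]\le(1-\eta)^{-1/p}.$$

*Proof.* The update is order-preserving and $h_1\ge h_0$, so the sequence increases. Each $h_j$ is a function of $u(X)$.

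Put $g=(P_vh_j)^{1/p}$, which is a function of $v(X)$. Hölder's inequality with exponents $1/\kappa$ and $1/(1-\kappa)$, followed by (2), gives
$$\mathbb E\big[\phi^\kappa(P_ug)^p\big]\le(\mathbb E\phi)^\kappa\,\|P_ug\|_{p/(1-\kappa)}^p\le\|g\|_p^p=\mathbb Eh_j.$$
Thus $\mathbb Eh_{j+1}\le\eta+(1-\eta)\mathbb Eh_j$, and $\mathbb Eh_j\le1$ by induction. Monotone convergence gives $\mathbb Eh\le1$ and
$$h\ge(1-\eta)\phi^\kappa\big(P_u[(P_vh)^{1/p}]\big)^p.\tag{5}$$

Both $h$ and $P_vh$ are almost surely finite and at least $\eta$, so $B$ is well defined and $P_vB=1$. Since $\phi$ and $h$ are functions of $u(X)$,
$$P_u\big[(\phi^\kappa/B)^{1/p}\big]=(\phi^\kappa/h)^{1/p}\,P_u\big[(P_vh)^{1/p}\big].$$
By (5), this is at most $(1-\eta)^{-1/p}$. ∎

### A.3 Combining Episodes

**Main Theorem.** *Under Assumptions 1–3, run Algorithm 1 with any forecaster and any $p\ge1$. Then $\Pr(w\in\mathcal C)\ge1-\delta$. Moreover, for any $\delta'\in(0,1)$, with probability at least $1-\delta'$ every $v\in\mathcal C$ satisfies*
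$$\sum_{i=1}^m\kappa_p(w_i,v_i)\,g_i\le\log\frac{|\mathcal U|}{\delta}+p\log\frac{|\mathcal U|}{\delta'}+1.$$

*Proof.* For each $t$, apply Lemma A.3 to $\phi(x)=\phi_i^u(u_i(x),t)$. This defines a function $B_i^{u,v}(x,t)$ determined by $\mathcal H_{i-1}$. Algorithm 1 evaluates it at $(X_i,T_i)$.

**Validity.** We have $P_{w_i}B_i^{u,w}(\cdot,t)=1$ for every $t$. Lemma A.2 and iterated conditioning give $\mathbb EM^{u,w}\le1$. Markov's inequality and a union bound over $u$ give $\Pr(w\notin\mathcal C)\le\delta$.

**Power.** Fix $v$ and write $\kappa_i=\kappa_p(w_i,v_i)$. By Lemmas A.3 and A.2,
$$\mathbb E\Big[\big(e^{\kappa_ig_i}/B_i^{w,v}\big)^{1/p}\,\Big|\,\mathcal H_{i-1}\Big]\le(1-\eta)^{-1/p}.$$
Since $(1-\eta)^{-m}=(1+1/m)^m\le e$, iterated conditioning gives
$$\mathbb E\exp\Big(\frac1p\Big[\sum_i\kappa_ig_i-\log M^{w,v}\Big]\Big)\le e^{1/p}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta'$,
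$$\sum_i\kappa_p(w_i,v_i)g_i\le\log M^{w,v}+p\log(|\mathcal U|/\delta')+1\quad\text{for all }v\in\mathcal U.$$
For $v\in\mathcal C$, we have $\log M^{w,v}<\log(|\mathcal U|/\delta)$. ∎

**Remark A.4 (Approximate assumptions).** Suppose the conditional law of each demonstration is at most $e^\xi$ times a law satisfying Assumptions 1 and 2. Then Lemma A.2 holds with $ce^\xi$ in place of $c$. If the threshold in Algorithm 1 is multiplied by $e^{m\xi}$, the same proof gives the theorem with $(1+p)m\xi$ added to its bound.

## B Proof of Theorem 2

Write $M=|\mathcal W_0|$, $L=n/N$ and $K_0=\lceil D/n\rceil$. Treat each block of $N$ demonstrations as one episode. By Remark A.1, separations are unchanged. Let $\mathcal U$ consist of the $|\mathcal W|^K$ labelings that are constant within tasks.

**Simulating training.** Use the forecaster $\phi=1$ on the first $K_0$ tasks. If $K_0\ge K$ the bound is trivial, so assume $K_0<K$. Under a candidate labeling, these tasks supply at least $D$ pairs $(r,t)$. When the supervised algorithm requests a demonstration for rule $u$, take the next pair, draw $X'$ from $\mu$ conditioned on $u(X')=r$, and return $(X',t)$.

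Under the true labeling, balance and (1) show that this has exactly the law of a demonstration for $u$. Except with probability $\delta$, the resulting decoder $f$ therefore has error at most $1/8$.

**The forecaster.** For blocks $r\in\mathcal R^N$ and $t\in\mathcal T^N$, and $X'\sim\mu^N$, define
$$\psi(r,t)=\sum_{u\in\mathcal W_0}\Pr\big(f(X',t)=u\mid u(X')=r\big)\in[0,M],$$
where rules act coordinatewise. By balance, the mean of $\psi(\cdot,t)$ under the common reward law is $\sum_u\Pr(f(X',t)=u)\le1$. Hence $\phi=(1+\psi)/2$ is a valid forecaster under every labeling. Use it on the remaining tasks.

**Its gain.** Condition on a successful decoder for the true labeling. The later blocks $(R,T)$ are independent. The $u$th summand of $\mathbb E\psi(R,T)$ is the probability that $f$ is correct on rule $u$, so $\mathbb E\psi(R,T)\ge7M/8$.

Call a block *good* if $\psi\ge M/2$. Markov's inequality applied to $1-\psi/M$ shows that a block is good with probability at least $3/4$. A good block has gain at least $\log(M/4)$, and every block has gain at least $-\log2$.

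Let $Z_k$ count the good blocks in task $k>K_0$, and put $Y_k=(L/2-Z_k)_+$. Since $M\ge64$, the task's total gain satisfies
$$G_k\ge Z_k\log\frac M2-L\log2\ge\frac L2\log\frac M8-Y_k\log M\ge\Big(\frac L4-Y_k\Big)\log M.$$
Also,
$$\mathbb Ee^{Y_k}\le1+\Big[e^{1/2}\Big(\frac14+\frac3{4e}\Big)\Big]^L\le2.$$
So, except with probability $\delta$, we have $\sum_kY_k\le K\log2+\log(1/\delta)\le2K$.

**Conclusion.** Apply the Main Theorem with $p=2$ and $\delta'=\delta$, and write $\kappa_k=\kappa_2(w_k,v_k)\in[0,1]$. Outside events of total probability $4\delta$, the true labeling is retained and every retained $v$ satisfies
$$\frac L4\sum_{k>K_0}\kappa_k\le\frac{3K\log|\mathcal W|+3\log(1/\delta)+1}{\log M}+2K\le6K\frac{\log|\mathcal W|}{\log M}.$$
The last step uses $\log(1/\delta)\le K$ and $4\le\log M\le\log|\mathcal W|$. The first $K_0$ tasks contribute at most $K_0$ to $\sum_k\kappa_k$. ∎

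## C Proof of Theorem 3

### C.1 Unbiased Substitutes for Labels

**Lemma C.1.** *Fix a rule $v$, a Borel set $S\subseteq\mathcal R$ and $t\in\mathcal T$. There is a statistic $Y$ of $\ell$ demonstrations, constructed without knowing the behavior models, such that $\mathbb EY^2\le2$ and*
$$\mathbb E[Y\mid w=u]=\theta\,\mathbf 1\{u=v\},$$
*where $\theta=\operatorname{Cov}\big(\mathbf 1\{v(X)\in S\},\mathbf 1\{T=t\}\big)^\ell$ and the covariance is taken under rule $v$.*

*Proof.* Let $H_u\subseteq L^2(\mu^\ell)$ be the $\ell$th Hilbert tensor power of the space of centered, square-integrable functions of $u(X)$. Let $\Pi_u$ be the orthogonal projection onto $H_u$. Operator norms multiply under tensor products, so $\|\Pi_u\Pi_{u'}\|\le\rho^\ell$ for $u\ne u'$.

On $\bigoplus_uH_u$, define $(\Gamma z)_u=\Pi_u\sum_{u'}z_{u'}$. Then
$$\|\Gamma-I\|\le(|\mathcal W|-1)\rho^\ell\le\tfrac12,$$
so $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le2$.

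Let $a$ be the centered indicator of $\{v(X)\in S\}$. Let $y$ have component $a^{\otimes\ell}$ at $v$ and zero elsewhere. Put $z=\Gamma^{-1}y$ and $\psi=\sum_uz_u$. Then $\Pi_u\psi=y_u$ and $\|\psi\|^2=\langle z,y\rangle\le2$. Define
$$Y=\psi(X_1,\dots,X_\ell)\,\mathbf 1\{T_1=\dots=T_\ell=t\}.$$
Clearly $\mathbb EY^2\le2$. With $\beta_u(x)=b_u(t\mid u(x))$, we have $\mathbb E[Y\mid w=u]=\langle\psi,\beta_u^{\otimes\ell}\rangle$.

The function $\psi$ is centered in each argument, so we may replace $\beta_u$ by $\tilde\beta_u=\beta_u-\mathbb E\beta_u$. Since $\tilde\beta_u^{\otimes\ell}\in H_u$, the inner product equals $\langle y_u,\tilde\beta_u^{\otimes\ell}\rangle=\theta\,\mathbf 1\{u=v\}$. ∎

### C.2 Convergence to Bayes-Optimality

Let $\nu$ be the prior. Split each task into two groups of $\ell$ demonstrations and a group $Z$ of $N$ demonstrations. The groups are independent given the rule. Bars denote averages over the $K$ tasks.

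**Selecting a statistic.** Fix $v$. Enumerate the pairs $(S,t)$ by $j=1,2,\dots$, with $S$ ranging over a countable algebra that generates the Borel sets. Let $Y_j$ and $Y_j'$ be the statistics of Lemma C.1 on the first two groups, with constant $\theta_j$. Since $T$ is not independent of $v(X)$ under rule $v$, there is a least $j^*$ with $\theta_{j^*}\ne0$.

Select the least $j\le K$ with $|\overline{Y_j}|>jK^{-1/4}$, if one exists. We have $\mathbb EY_j=\nu(v)\theta_j$, and Chebyshev's inequality gives
$$\Pr\big(\exists j:|\overline{Y_j}-\nu(v)\theta_j|>jK^{-1/4}\big)\le\sum_j\frac{2}{j^2\sqrt K}\to0.$$
So, with probability tending to one, nothing is selected if $\nu(v)=0$, and $j^*$ is selected if $\nu(v)>0$. In the second case, the law of large numbers gives
$$\hat\theta:=\overline{Y_jY_j'}\big/\overline{Y_j}\ \to\ \frac{\nu(v)\theta_{j^*}^2}{\nu(v)\theta_{j^*}}=\theta_{j^*}\quad\text{in probability.}$$

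**Estimating the labeled distribution.** Choose nested finite partitions $\mathcal A_K$ of the space of $Z$ that generate its Borel sets, with $|\mathcal A_K|\le\sqrt K$. For $A\in\mathcal A_K$, set
$$\hat q(v,A)=\overline{Y_j\mathbf 1\{Z\in A\}}\big/\hat\theta,$$
or zero if this is undefined. We have $\mathbb E[Y_{j^*}\mathbf 1\{Z\in A\}]=\theta_{j^*}\Pr(w=v,Z\in A)$. By Cauchy–Schwarz, the expected absolute errors of the corresponding averages sum over $A$ to at most $\sqrt{2|\mathcal A_K|/K}$. Therefore
$$\varepsilon_K:=\sum_{v,A}\big|\hat q(v,A)-\Pr(w=v,Z\in A)\big|\to0\quad\text{in probability.}$$

**Choosing policies.** On cell $A$, use a policy that maximizes $\sum_v\hat q(v,A)J_v(\pi)$ to within $1/K$. The expected return is at least
$$\mathbb E\sup_\pi\sum_v\Pr(w=v\mid\mathcal A_K)J_v(\pi)-2\varepsilon_K-K^{-1/2}.$$
By martingale convergence, $\Pr(w=v\mid\mathcal A_K)\to\Pr(w=v\mid Z)$ in $L^1$. The supremum is $1$-Lipschitz in this probability vector for the $\ell_1$ norm. Hence the first term converges to the Bayes-optimal return, which no map from $Z$ to policies exceeds. ∎

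## D Proof of Theorem 4

**(a)** Put $R=w(X)$ and $R'=v(X)$. We use two facts about finite alphabets (Ahlswede & Gács, 1976; Anantharam et al., 2013, Theorems 1 and 4). Let $p^*(q)$ be the infimum of the exponents $p$ for which $\|P_wg\|_q\le\|g\|_p$ for all functions $g$ of $R'$. First, $p^*(q)/q$ converges to a limit $s^*$ as $q\to\infty$. Second,
$$s^*=\sup\frac{I(T;R')}{I(T;R)},$$
where the supremum is over finite-valued $T$ generated from $R$ alone with $I(T;R)>0$.

The first fact gives $\kappa_\infty\ge1-s^*$, so $s^*>1-\kappa'$. By the second, some $b$ has $I(T;R')>(1-\kappa')I$, where $I=I(T;R)>0$. By continuity, we may take $b$ strictly positive. The forecaster $b(t\mid r)/\Pr(T=t)$ then has expected gain $I$.

Define $b'(t\mid r')=\Pr(T=t\mid R'=r')$. The Kullback–Leibler divergence between one demonstration from $(w,b)$ and one from $(v,b')$ is
$$\mathbb E\log\frac{b(T\mid R)}{b'(T\mid R')}=I(T;R)-I(T;R')<\kappa'I.$$
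The procedure discards $v$ with probability at least $1-\delta'$ in the first case and at most $\delta$ in the second. Data processing for this event gives $\kappa'mI\ge(1-\delta')\log(1/\delta)-\log2$.

**(b)** By balance, the law $Q$ of $T$ is the same under every rule. Under each rule, a demonstration has divergence $I$ from $\mu\otimes Q$. The mutual information between the rule and $m$ demonstrations is therefore at most $mI$, and Fano's inequality gives the claim.

**(c)** Let $q=20d$. For a small constant $c$ and all large $d$, there are $a_0,\dots,a_q\in\mathbb F_2^d$ such that:

1. $\big|\sum_{j=1}^q(-1)^{z\cdot a_j}\big|\le q/2$ for every $z\ne0$;
2. any collection of at most $cd+1$ of them is linearly independent.

Indeed, uniformly random vectors fail these conditions with probabilities at most $2^{d+1}e^{-q/8}$ and $2^{-d}\sum_{i\le cd+1}\binom{q+1}{i}$, and both tend to zero.

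Let training scenes $(j,\sigma)$ be uniform on $\{1,\dots,q\}\times\{\pm1\}$. Rule $z\in\mathbb F_2^d$ assigns reward $\sigma(-1)^{z\cdot a_j}$ to one state and zero elsewhere. The demonstrator reports this reward. Maximal correlation between binary variables is the absolute value of their correlation, so condition 1 gives $\rho\le1/2$.

Deploy in scene $(0,+1)$, where the agent chooses whether to visit that state. Consider the uniform priors on $\{z:z\cdot a_0=0\}$ and $\{z:z\cdot a_0=1\}$. Their Bayes-optimal choices are opposite. A task with at most $cd$ demonstrations reveals at most $cd$ of the values $z\cdot a_j$ with $j\ge1$. By condition 2, these values are jointly uniform under both priors. All training and test data thus have the same law under the two priors, so no method is asymptotically optimal for both. ∎

## E Proof of Proposition 1

**(a)** For Gaussian entries, Nelson's theorem states that $\|P_ug\|_q\le\|g\|_2$ for all functions $g$ of $Xv$ exactly when $c^2(q-1)\le1$. Substituting $q=2/(1-\kappa)$ gives the formula.

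For the general case, assume $c<1$. We use the two-block case of the main inequality of Ascolani et al. (2024). Let $P$ be a distribution on a product of two Euclidean spaces whose negative log density has Hessian between $\lambda'I$ and $\Lambda'I$, with $\lambda'>0$. Then every distribution $Q$ satisfies
$$\mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2)\le(2-\lambda'/\Lambda')\,\mathrm{KL}(Q\|P),\tag{6}$$
where subscripts denote marginals.

Project each row of $X$ onto the span of $u$ and $v$. The marginal density retains both Hessian bounds. The lower bound follows from Prékopa's theorem. The upper bound holds because the marginal Hessian is a conditional mean of Hessian blocks minus a covariance. The pair $(Xu,Xv)$ is a linear image of this projection, with squared singular values $1\pm c$. Its law $P$ therefore satisfies (6) with constant $s=2-\kappa$, where $\kappa=\frac\lambda\Lambda\frac{1-c}{1+c}$.

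Let $f$ and $g$ be functions of the first and second block, bounded away from $0$ and $\infty$. Take $dQ\propto fg\,dP$. By (6) and the variational formula for relative entropy,
$$\log\mathbb E_P[fg]=\mathbb E_Q\log f+\mathbb E_Q\log g-\mathrm{KL}(Q\|P)\le\log\|f\|_s+\log\|g\|_s.$$
Truncation extends this to all nonnegative $f$ and $g$. The conjugate exponent of $s$ is $s/(1-\kappa)$, so duality gives $\kappa_s(u,v)\ge\kappa$. Since $s\le2$, Remark A.1 gives $\kappa_2(u,v)\ge\kappa$.

**(b)** By tensorization, it suffices to treat one pair. We may assume $0<\rho<1$ and that the first variable is nonconstant, since the other cases are immediate. Let $\alpha_*\ge\alpha$ be its smallest atom.

Diaconis & Saloff-Coste (1996, Theorems 3.5 and A.1) show that $f\mapsto\rho f+(1-\rho)\mathbb Ef$ is a contraction from $L^2$ to $L^q$, where
$$q=1+\rho^{-4a},\qquad a=\frac{1-2\alpha_*}{\log(1/\alpha_*-1)},$$
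and $a=1/2$ when $\alpha_*=1/2$. With $y=\log(1/\alpha_*-1)$, we have
$$a=\frac{\tanh(y/2)}{y}\ge\frac1{2+y}\ge\frac1{2+\log(1/\alpha)}.$$

Given $g$, put $f=\mathbb Eg+(P_ug-\mathbb Eg)/\rho$. The bound on maximal correlation gives $\|f\|_2\le\|g\|_2$. The operator above sends $f$ to $P_ug$, so $\|P_ug\|_q\le\|g\|_2$. Since $q\ge2+2a(1-\rho^2)$,
$$\kappa_2(u,v)\ge1-\frac2q\ge\frac{a(1-\rho^2)}{1+a}\ge\frac{1-\rho^2}{3+\log(1/\alpha)}.$$

**(c)** Suppose there is a common nonconstant statistic $g$, which we may take to be nonnegative. Then $P_ug=g$ and $\|g\|_q>\|g\|_p$ for all $q>p$, so $\kappa_p(u,v)=0$.

Suppose there is none. On a finite space the maximal correlation is attained, and the equality case of Cauchy–Schwarz shows that it is below one. The one-pair argument in (b), applied to $(u(X),v(X))$, then gives $\kappa_2(u,v)>0$. ∎
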